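# Hard-Thresholding as Soft-Thresholding plus Equalization: A Short Solution of Adaptive Similarity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural circuit that compresses its input must decide how many dimensions to keep. Pehlevan and Chklovskii modeled this decision by three objective functions, whose optima i) soft-threshold, ii) hard-threshold, or iii) threshold and equalize the eigenvalues of the input covariance. Their proof classifies the optimal rotations between eigenbases and then solves scalar problems case by case. Here, we give a short, self-contained proof that needs neither step. The first and third problems reduce to two inequalities, each proved in a few lines. An algebraic identity then expresses the second problem as a sum of these two. The argument gives both optimality and the description of all optima. It also shows that two of the original uniqueness statements need one more exception when the threshold is zero.

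## 1 Introduction

Sensory circuits pass on far fewer signals than they receive, and the number worth passing on depends on the stimulus. A normative model of such a circuit starts from an objective function. To know what the model computes, one must find all the optima of that function.

Oja showed how a single Hebbian neuron can extract a principal component [1]. Pehlevan, Hu and Chklovskii obtained a multineuron network with local learning rules by matching the similarities of outputs to those of inputs [2]. Pehlevan and Chklovskii then made the output dimension adaptive [3]. Their main result, Theorems 1–3 of [3], solves three optimization problems in closed form. Later work refers to [3] for the proofs [4, 5], and we know of no other treatment of its two minimax problems.

The proof in [3] has three stages:

1. A trace inequality of von Neumann type [6] is derived from a rearrangement lemma for doubly stochastic matrices.
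2. The cases of equality are classified by perturbation on the orthogonal group.
3. The remaining problems for the eigenvalues are solved by cases, and the matrices are rebuilt by tracking commuting rotations.

The first two stages can be replaced by a citation [7], as is often done for low-rank approximation [8], but this only moves the work elsewhere.

In this paper, we replace all three stages by the following observations:

1. Soft-thresholding follows from the fact that a $T\times T$ matrix of rank at most $k$ annihilates $T-k$ orthonormal vectors.
2. Equalization follows from bounds on the diagonal entries and the trace of the output similarity matrix.
3. Hard-thresholding is the sum of these two problems, once the output similarity matrix is cut at the threshold.

The first two problems are classical in substance. Our Lemma 1 is the positive semidefinite form of the Eckart–Young theorem [9, 10]; see [11] for a survey of such problems. Testing on the kernel of a competitor is the familiar device for its spectral-norm version, and the intermediate estimate we obtain this way is an instance of Barber and Ha's concavity bound for rank constraints [12]. Our Lemma 2 is a form of Fan's maximum principle [13], with the standard multiplier proof; compare [14, 15]. Cutting a matrix at a threshold is Moreau's decomposition [16]. To our knowledge, what is new is the third observation and the resulting proof of all three theorems. None of the cited results is assumed: we use only the spectral theorem and the singular value decomposition.

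In Section 2, we state the theorems. In Section 3, we discuss why the proof is short. The complete proof is in the Supplementary Material.

## 2 Three problems of offline dimensionality reduction

The input is $X\in\mathbb R^{n\times T}$, the output is $Y\in\mathbb R^{k\times T}$, and the interneuron activity is $Z\in\mathbb R^{l\times T}$. All dimensions are positive. As in [3], the number of samples is large; we need only $T>\max(n,k)$ and $T\ge l$. Matrix norms are Frobenius norms.

Fix an eigendecomposition
$$X^\top X=V\operatorname{diag}(\lambda_1,\dots,\lambda_T)V^\top,\qquad \lambda_1\ge\dots\ge\lambda_T\ge0,$$
and let $V_p$ consist of the first $p$ columns of $V$. Given a threshold $\alpha\ge0$, let $m$ count the eigenvalues of $C=XX^\top/T$ that are at least $\alpha$. Put
$$r=\min(k,m),\qquad \mu_i=\lambda_i-\alpha T .$$
We write $x^+=\max(x,0)$, and set $\Theta(x)=1$ for $x\ge0$ and $\Theta(x)=0$ otherwise. The symbol $U_p$ denotes an arbitrary $p\times p$ orthogonal matrix.

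A pair $(Y,Z)$ is an optimum of $\min_Y\max_Z$ if $Y$ minimizes the supremum over $Z$, and $Z$ attains that supremum for this $Y$.

### 2.1 Soft-thresholding of the input spectrum

The first problem is
$$\min_Y\ \|X^\top X-Y^\top Y-\alpha TI\|^2. \tag{1}$$

**Theorem 1.** *Every matrix*
$$Y^*=U_k\operatorname{diag}(\mu_1^+,\dots,\mu_k^+)^{1/2}\,V_k^\top \tag{2}$$
*is an optimum of (1). There are no others, unless $k<m$ and $\lambda_k=\lambda_{k+1}>\alpha T$.*

### 2.2 Hard-thresholding of the input spectrum

The second problem is
$$\min_Y\max_Z\ \|X^\top X-Y^\top Y\|^2-\|Y^\top Y-Z^\top Z-\alpha TI\|^2. \tag{3}$$

**Theorem 2.** *Let $l\ge r$. Every pair*
$$\begin{aligned}Y^*&=U_k\operatorname{diag}\big(\lambda_1\Theta(\mu_1),\dots,\lambda_k\Theta(\mu_k)\big)^{1/2}\,V_k^\top,\\ Z^*&=U_l\operatorname{diag}(\mu_1,\dots,\mu_r,0,\dots,0)^{1/2}\,V_l^\top\end{aligned} \tag{4}$$
*is an optimum of (3). There are no others, unless 1) $\alpha$ is an eigenvalue of $C$, or 2) $k<m$ and $\lambda_k=\lambda_{k+1}$, or 3) $\alpha=0$ and $l=n<k$.*

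### 2.3 Equalization of the thresholded spectrum

For $\beta>0$, the third problem is
$$\min_Y\max_Z\ \operatorname{Tr}\big(-X^\top XY^\top Y+Y^\top YZ^\top Z+\alpha T\,Y^\top Y-\beta T\,Z^\top Z\big). \tag{5}$$

**Theorem 3.** *Let $l\ge r$. Every pair*
$$Y^*=\sqrt{\beta T}\;U_k\operatorname{diag}\big(\Theta(\mu_1),\dots,\Theta(\mu_k)\big)V_k^\top,\qquad Z^*=U_l\,\Sigma\,O\,V^\top \tag{6}$$
*is an optimum of (5). Here $\Sigma$ is any nonnegative $l\times T$ diagonal matrix that vanishes beyond its first $r$ diagonal entries, and $O$ is any block-diagonal orthogonal matrix with blocks of sizes $r$ and $T-r$. There are no other optima, unless 1) $\alpha$ is an eigenvalue of $C$, or 2) $k<m$ and $\lambda_k=\lambda_{k+1}$, or 3) $\alpha=0$ and $n<k$.*

*Remark 1.* These are the statements of [3], apart from exception 3) in Theorems 2 and 3. Without that exception, both uniqueness claims are false, as Remarks 2 and 3 below show. The reason is that zero is an eigenvalue of $X^\top X$ even when it is not an eigenvalue of $C$.

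## 3 Discussion and conclusions

The three input-output functions are related by
$$\lambda\,\Theta(\lambda-a)=(\lambda-a)^++a\,\Theta(\lambda-a).$$
Our proof lifts this relation from the solutions to the objectives. The interneurons can answer an output by taking the part of its similarity matrix that lies above the threshold. That part is then charged the soft-thresholding cost, and the remainder is charged the equalization cost; see (S.6). If the rank of the output exceeds the number of interneurons, a single fixed answer suffices.

Two savings follow. First, the inner maximization in (3) has to be solved only at the claimed optimum. Second, we never optimize over eigenbases. Uniqueness comes from the same inequalities as optimality, so repeated eigenvalues within the retained or the discarded subspace need no attention.

Like the theorems of [3], our results concern the offline setting. They do not address convergence of the online networks.

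## Supplementary Material

### I. Two inequalities for matrices of low rank

Multiplying $X$, $Y$ and $Z$ on the right by $V$ changes none of the objectives, so we take $V=I$. Put
$$a=\alpha T,\qquad B=\operatorname{diag}(\mu_1,\dots,\mu_T),\qquad E=\operatorname{diag}(I_r,0),\qquad S=BE,$$
and write $\langle F,G\rangle=\operatorname{Tr}(F^\top G)$. The eigenvalues of $TC$ are $\lambda_1,\dots,\lambda_n$, and $\mu_i=-a$ for $i>n$. Hence $\mu_i\ge0$ for $i\le r$, and
$$r<k\ \Longrightarrow\ r=m\ \Longrightarrow\ \mu_{r+1}\le0,\ \text{ strictly if }a>0. \tag{S.1}$$
We say that there is a *tie* if $\mu_k=\mu_{k+1}>0$. A tie forces $k<m$. It is therefore exactly the exception of Theorem 1, and it falls under exception 2) of the other two theorems.

Let $\mathcal P_j$ be the set of positive semidefinite $T\times T$ matrices of rank at most $j$. The objectives depend only on $P=Y^\top Y$ and $Q=Z^\top Z$, which range over $\mathcal P_k$ and $\mathcal P_l$. These determine $Y$ and $Z$ up to the factors $U_k$ and $U_l$. Indeed, if $Y_0^\top Y_0=Y^\top Y$, then $Y_0x\mapsto Yx$ is a well-defined isometry, which extends to an orthogonal map of $\mathbb R^k$. The same holds for $Z$.

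**Lemma 1.** *If $P\in\mathcal P_k$, then $\|B-P\|^2\ge\|B-S\|^2$. If there is no tie, equality forces $P=S$.*

*Proof.* Let $t=\sum_{i>r}P_{ii}\ge0$. Expanding the square gives
$$\|B-P\|^2-\|B-S\|^2=\|P-S\|^2-2\sum_{i>r}\mu_iP_{ii}\ \ge\ \|P-S\|^2-2\mu_{r+1}t. \tag{S.2}$$
If $\mu_{r+1}\le0$, we are done. Otherwise $r=k$, and the diagonal matrix $M=S+\mu_k(I-E)$ has all its diagonal entries at least $\mu_k>0$. Choose orthonormal vectors $w_1,\dots,w_{T-k}$ in $\ker P$. Then
$$(T-k)\mu_k^2\le\sum_j\|(M-P)w_j\|^2\le\|M-P\|^2=\|P-S\|^2-2\mu_kt+(T-k)\mu_k^2 .$$
Thus $2\mu_kt\le\|P-S\|^2$, and (S.2) is at least $(1-\mu_{k+1}/\mu_k)\|P-S\|^2$. $\square$

**Lemma 2.** *If $c\ge0$, $R\in\mathcal P_k$ and $R\preceq cI$, then $\langle B,R\rangle\le c\operatorname{Tr}S$. If there is no tie and $\mu_1,\dots,\mu_k$ are nonzero, equality forces $R=cE$.*

*Proof.* Let $\theta=(\mu_k^++\mu_{k+1}^+)/2$, which is zero when $r<k$ by (S.1). Then $\theta r=\theta k$, and so
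$$c\operatorname{Tr}S-\langle B,R\rangle=\sum_{i\le r}(\mu_i-\theta)(c-R_{ii})+\sum_{i>r}(\theta-\mu_i)R_{ii}+\theta\,(kc-\operatorname{Tr}R). \tag{S.3}$$
Every factor on the right is nonnegative.

Under the additional hypotheses, no $\mu_i$ equals $\theta$. Equality then gives $R_{ii}=c$ for $i\le r$ and $R_{ii}=0$ for $i>r$. In a positive semidefinite matrix, a zero diagonal entry forces its row and column to vanish. Applying this to $cI-R$ and to $R$ gives $R=cE$. $\square$

### II. Proof of Theorem 1: soft-thresholding

*Proof.* The objective (1) is $\|B-P\|^2$, and the matrices (2) are exactly those with $P=S$. Apply Lemma 1. $\square$

### III. Proof of Theorem 2: hard-thresholding

*Proof.* The pairs (4) are exactly those with $P=P^*:=S+aE$ and $Q=S$. Writing $R=P-Q$, we have $X^\top X-P=(B-Q)+(aI-R)$. The objective (3) is therefore
$$L(P,Q)=\|B-Q\|^2+2\langle B-Q,\ aI-R\rangle. \tag{S.4}$$

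At $P=P^*$, the term subtracted in (3) is
$$\|P^*-Q-aI\|^2=\|Q-S\|^2+2a\sum_{i>r}Q_{ii}+a^2(T-r).$$
Since $S\in\mathcal P_l$, the unique maximizer of $L(P^*,\cdot)$ is $Q=S$, with value
$$L^*=\|B-S\|^2+2a\operatorname{Tr}(B-S). \tag{S.5}$$
It remains to answer each $P\in\mathcal P_k$ by some $Q\in\mathcal P_l$ with $L(P,Q)\ge L^*$, strictly if $P\ne P^*$ and no exception holds.

1. *Suppose $\operatorname{rank}P\le l$.* Split each eigenvalue $p$ of $P$ as $(p-a)^++\min(p,a)$, keeping the eigenvectors. This gives $P=Q+R$ with $Q,R\in\mathcal P_{\min(k,l)}$, $R\preceq aI$ and $Q(aI-R)=0$. By (S.4) and (S.5),
$$L(P,Q)-L^*=\Big[\|B-Q\|^2-\|B-S\|^2\Big]+2\Big[a\operatorname{Tr}S-\langle B,R\rangle\Big]. \tag{S.6}$$
The two brackets are nonnegative by Lemmas 1 and 2. Suppose both vanish and no exception holds. Lemma 1 gives $Q=S$. If $a>0$, no $\mu_i$ is zero, and Lemma 2 gives $R=aE$. If $a=0$, then $R=0=aE$ by construction. Hence $P=P^*$.

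2. *Suppose $\operatorname{rank}P>l$.* Then $k>l\ge r$, and $P_{jj}>0$ for some $j>r$, since otherwise $\operatorname{rank}P\le r$. By (S.4) and (S.1),
$$L(P,S)-L^*=2\langle B-S,\,P^*-P\rangle=-2\sum_{i>r}\mu_iP_{ii}\ge0,$$
strictly if $a>0$. If $a=0$, then $r=n$, and outside exception 3) we have $l>r$. We may then add $P_{jj}$ to the $(j,j)$ entry of $Q=S$ and stay in $\mathcal P_l$. This cancels the $(j,j)$ entry of $P-Q$, and so raises (3) by $P_{jj}^2>0$. $\square$

*Remark 2.* Exception 3) cannot be dropped. Take $\alpha=0$, $n=l=1$, $k=2$ and $B=\operatorname{diag}(1,0,\dots,0)$. Neither 1) nor 2) holds, and $L^*=0$. For $P=\operatorname{diag}(1,1,0,\dots,0)$ we have $\|B-P\|^2=1$. Lemma 1, with target $P$ and rank one, gives $\min_{Q\in\mathcal P_1}\|P-Q\|^2=1$. So this $P$ is optimal, although it has rank two and (4) has rank one.

### IV. Proof of Theorem 3: equalization

*Proof.* With $b=\beta T$, the objective (5) is
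$$-\langle B,P\rangle-\langle bI-P,\,Q\rangle .$$
If $P$ has an eigenvector $w$ with eigenvalue above $b$, then $Q=sww^\top$ drives the objective to $+\infty$ as $s\to\infty$. We may therefore assume $P\preceq bI$. In that case
$$\langle bI-P,Q\rangle=\|(bI-P)^{1/2}Z^\top\|^2 .$$
The inner maximum is thus $-\langle B,P\rangle$, attained exactly when the rows of $Z$ lie in $\ker(bI-P)$. By Lemma 2, it is at least $-b\operatorname{Tr}S$.

The output in (6) has $P=bE$, except that when $\alpha=0$ and $k>n$ it has further diagonal entries $b$ at positions where $\mu_i=0$. Either way it attains the bound. The rows of $Z^*$ are supported on the first $r$ coordinates, so they lie in $\ker(bI-P)$. Hence (6) is optimal.

Outside the exceptions, there is no tie and $\mu_1,\dots,\mu_k$ are nonzero. Lemma 2 then forces $P=bE$ at every optimum. Consequently $Z=[\,Z_1\ \ 0\,]$ with $Z_1\in\mathbb R^{l\times r}$. A singular value decomposition $Z_1=U_l\Sigma_1O_1$ gives the form (6), with $\Sigma=[\,\Sigma_1\ \ 0\,]$ and $O=\operatorname{diag}(O_1,I_{T-r})$. $\square$

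*Remark 3.* Exception 3) is needed here too. For the data of Remark 2, every $P=\operatorname{diag}(b,s,0,\dots,0)$ with $0\le s\le b$ is optimal, whereas (6) gives only $s=b$.
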